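# A Dimension Threshold for the Feedback Region in Path Following with Intermittent State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that follows a path without state feedback must occasionally return to a region where its state is measured. This paper asks how thin that region can be. The plant is fully actuated in $\mathbb R^n$, $n\ge2$, with Lipschitz drift and a bounded disturbance, and its state is measured whenever it touches a known closed set. For each $1\le q<\infty$, a dimension $\dim_q$ is introduced. If $\dim_q$ of the set exceeds $n-1$, an open-loop $L^q$ input guarantees re-entry from any bounded uncertainty. If it is below $n-1$, the disturbance can prevent re-entry forever. As a consequence, every closed set of Hausdorff dimension greater than

$$s_q=\frac{n(n-1)q}{(n-1)q+1}$$

is an adequate feedback region for $L^q$ inputs, while some compact set of dimension $s_q$ is not. For finite-energy inputs in the plane, the threshold is $4/3$. Bounded inputs suffice for Ahlfors regular sets of dimension greater than $n-1$.

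## I. Introduction

Path following in a feedback-denied environment depends on the ability to regain feedback. Chen, Bell, Deptula, and Dixon [1] model the feedback region as a closed set and derive dwell time conditions that keep the state in a ball around a switching trajectory. Re-entry is guaranteed by moving this ball inside the region. The model therefore permits any closed set, but the design needs a set with interior.

Later results relax the re-entry condition. Topological arguments are used in [2] to tolerate more uncertainty than an inscribed ball allows. In [3], a sequence of trial inputs returns an unstable linear system to a sensing ball. Guaranteed search methods such as [4], [5] sweep a growing uncertainty set with a disk or a segment. Each of these results concerns a region that is solid or acts as a wall. In this paper, neither property is assumed, and the region may be totally disconnected.

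It is known that some disconnected sets are hard to avoid. Examples include dynamically defined Cantor sets with stable intersections [6], blenders [7], and the impermeable sets of [8]. These sets have special structure. For general sets, the methods of [9] produce intersections with random fractals that persist over finite-dimensional families, such as translations. A disturbance, however, ranges over an infinite-dimensional family and can react to the input at every scale.

The closest construction to the one used here is due to Antunović, Peres, and Vermesi [10]. They use overlapping cubes to build space-filling curves that remain space-filling after perturbation. Such a curve can reach even a single point, but it has infinite length and so cannot be generated by an integrable input.

This paper determines, apart from one critical case, which closed sets can be reached with certainty by an $L^q$ input, $q<\infty$. Since trajectories are one-dimensional, one might expect Hausdorff dimension above $n-1$ to suffice. This is true for $q=1$ and false for every $q>1$. If the set is sparse between two scales, the disturbance can steer through the gaps unless the agent moves quickly, and speed costs energy. The dimension $\dim_q$ measures this effect. It compares two scales, as do the spectra of Fraser and Yu [11], but it is defined by countable covers. Neither this criterion nor the threshold $s_q$ appears to have been obtained before.

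Section II gives the model, and Section III reduces re-entry to a geometric property. Section IV constructs the inputs. Section V proves the criterion and the sharp threshold. Section VI treats path following, bounded inputs, and small sensing ranges.

## II. System Model

As in [1], consider

$$\dot x(t)=f(x(t),t)+v(t)+d(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

with input $v$ and disturbance $d$. Throughout, $n\ge2$.

**Assumption 1.** The drift $f$ is continuous and globally Lipschitz in $x$ with constant $c>0$, and $f(0,\cdot)$ is bounded. The disturbance is any measurable function with $\|d(t)\|\le\bar d$, where $\bar d>0$.

**Assumption 2.** The feedback region $\mathcal F\subsetneq\mathbb R^n$ is closed and known. The state is measured exactly at every instant when $x(t)\in\mathcal F$. At other times, only the absence of a measurement is observed.

Controllers are deterministic, so the input is open-loop between measurements.

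## III. Re-Entry Objective

Given a ball $\mathcal B$ and $T>0$, a *re-entry input* is an input for which every solution with $x(0)\in\mathcal B$ meets $\mathcal F$ during $[0,T]$. For $1\le q\le\infty$, the region is *$L^q$-recoverable* if a re-entry input in $L^q[0,T]$ exists for every $\mathcal B$ and $T$. Its norm may depend on $\mathcal B$ and $T$.

Let $\|w\|_*\triangleq\max\{\sup\|w\|,\operatorname{Lip}w\}$. A *$q$-trap* for $\mathcal F$ is an absolutely continuous curve $\gamma:[0,1]\to\mathbb R^n$ with $\dot\gamma\in L^q$ such that, for some margin $\eta\in(0,1]$, the curve $\gamma+w$ meets $\mathcal F$ whenever $\|w\|_*\le\eta$. Any nondegenerate compact interval may replace $[0,1]$. The existence of a trap is invariant under similarities of $\mathbb R^n$.

**Lemma 1.** *For $1\le q\le\infty$, the following are equivalent.*

*(a) For some $x(0)\notin\mathcal F$ and some locally $L^q$ input on $[0,\infty)$, every disturbance leads to $\mathcal F$ in finite time.*

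*(b) $\mathcal F$ has a $q$-trap.*

*(c) $\mathcal F$ is $L^q$-recoverable.*

*Moreover, if a countable union of closed sets has a $q$-trap, then one of the sets does.*

*Proof.* (a)⇒(b). Let $x^*$ be the solution with $d=0$. Choose $t_1>0$ and $0<\eta\le\bar d/(1+c)$ such that $\operatorname{dist}(x^*(t),\mathcal F)>\eta$ on $[0,t_1]$. Consider the Banach space of functions $w$ on $[0,\infty)$ with $w(0)=0$ and $\|w\|_*<\infty$. If $\|w\|_*\le\eta$, then $x^*+w$ solves (1) with the admissible disturbance

$$d=\dot w+f(x^*,t)-f(x^*+w,t).\tag{2}$$

Hence the closed sets $\{w: x^*+w\text{ meets }\mathcal F\text{ during }[t_1,t_1+N]\}$, $N\ge1$, cover a ball. By Baire's theorem, one of them has an interior point $w_0$. A perturbation on $[t_1,t_1+N]$ extends to this space, linearly before and constantly after, with its norm multiplied by at most $\max\{1,1/t_1\}$. Thus $x^*+w_0$, restricted to that interval, is a trap.

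(b)⇒(c). Let $y_1,\dots,y_N$ be an $\eta/2$-net of $\mathcal B\subset B(0,R)$. Define a continuous curve $\Gamma$ on $[0,2N]$ that starts at $0$, runs through $\gamma-y_i$ on $[2i-1,2i]$, and is linear in between. Let $D$ bound $\bar d+\|f(x,t)\|$ for $\|x\|\le R+1+\max\|\Gamma\|$ and all $t$. For $\nu\ge\max\{2N/T,4ND/\eta\}$, apply $v(t)=\nu\dot\Gamma(\nu t)$ on $[0,2N/\nu]$, and zero afterward.

The function $y(t)=x(t)-\Gamma(\nu t)$ satisfies $\|\dot y\|\le D$ as long as $\|y-x(0)\|\le1$. Therefore $\|y-x(0)\|\le\eta/2$ throughout $[0,2N/\nu]$. Choose $y_i$ within $\eta/2$ of $x(0)$. During the $i$th pass, in the rescaled time, $x=\gamma+(y-y_i)$ with $\|y-y_i\|_*\le\eta$. Hence $x$ meets $\mathcal F$.

The implication (c)⇒(a) is immediate. For the last claim, let $\gamma$ be a trap for $\bigcup_i\mathcal F_i$. By Baire's theorem, one of the closed sets $\{w:\gamma+w\text{ meets }\mathcal F_i\}$ has an interior point $w_0$, and $\gamma+w_0$ is a trap for $\mathcal F_i$. ∎

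Recoverability is thus independent of $f$ and $\bar d$. The input constructed above also works from any starting time.

To measure the size of $\mathcal F$, fix $1\le q<\infty$ and let $\theta\triangleq1-1/q$. All cubes are closed. An *array of type $(M,\delta,m,r)$*, with positive integers $M,m$ and dyadic lengths $r\le\delta\le1$, is formed as follows. Choose at most $M$ dyadic cubes of side $\delta$, choose at most $m$ dyadic cubes of side $r$ in each, and take the union of the small cubes. Its *weight* is

$$W_s\triangleq(M\delta^s)^{1/q}\,m\,(r/\delta)^s=M^{1/q}m\,(r\delta^{-\theta})^s .$$

Since $r\delta^{-\theta}\le r^{1/q}$,

$$W_{s+q\epsilon}\le r^{\epsilon}W_s\qquad(\epsilon\ge0).\tag{3}$$

Let $\mathcal W_s(\mathcal F)$ be the infimum of the total weight of countable covers of $\mathcal F$ by arrays. This quantity is countably subadditive. Define

$$\dim_q\mathcal F\triangleq\inf\{s>0:\mathcal W_s(\mathcal F)=0\}.$$

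It is shown in the Appendix that the Hausdorff dimension satisfies

$$\dim_q\mathcal F\le\dim_H\mathcal F\le\Phi_q(\dim_q\mathcal F),\qquad \Phi_q(s)\triangleq\frac{ns}{\theta s+n/q}.\tag{4}$$

The function $\Phi_q$ is continuous and increasing, and $\Phi_q(n-1)=s_q$. In particular, $\dim_1=\dim_H$.

## IV. Re-Entry Input Design

The input tours a tree of trial displacements. Whenever the state lies in a suitable cube meeting $\mathcal F$, one of the next displacements puts it in a smaller such cube. The controller never learns which displacement succeeded.

Let $b\ge2$ be a power of two, and define

$$\delta_k\triangleq b^{-k},\quad H\triangleq\{1,2,4,\dots,b^n\},\quad J\triangleq|H|,\quad K\triangleq\lceil2\cdot8^n\ln(2(4b)^n)\rceil .$$

Both $J$ and $K$ are $O(\ln b)$.

A *selection* is a rooted tree of axis-parallel cubes that meet $\mathcal F$, where cubes of level $k$ have side $\delta_k$. Each cube $Q$ has $h(Q)\in H$ children, which lie in $Q$ and have disjoint interiors. The *word* of a cube of level $l$ is $\omega=(h_1,\dots,h_l)$, where $h_i$ is the number of children of its ancestor at level $i-1$. Let $\Omega$ be the set of words that occur. For any word over $H$ of length at least $k$, put

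$$A_k\triangleq h_1\cdots h_k\,\delta_k^{\,n-1},\qquad A_0=1 .$$

If all cubes of level $k$ have the same word, $A_k$ is their apparent $(n-1)$-dimensional area.

The *search tree* is a second rooted tree, whose nodes carry words. Its root carries the empty word. For each $h$ with $\omega h\in\Omega$, a node with word $\omega$ has $Kb^n/h$ children with word $\omega h$. Thus, if $\omega\in\Omega$ has length $l$, a node carrying the first $k$ letters of $\omega$ has exactly

$$K^{l-k}\,\frac{\delta_kA_k}{\delta_lA_l}\tag{5}$$

descendants with word $\omega$. Below, $\alpha Q$ denotes $Q$ scaled by $\alpha$ about its center.

**Lemma 2.** *There are displacements $\xi_u\in[-\delta_{l-1},\delta_{l-1}]^n$ for the nodes $u$ of each level $l\ge1$, and a relation "$u$ serves $Q$" between nodes and cubes with the same word, with the following properties. The root serves the root cube. If $u$ serves $Q$ and $y\in Q$, then some child $u'$ of $u$ serves a child $Q'$ of $Q$ with $y+\xi_{u'}\in\frac12Q'$.*

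*Proof.* Choose the displacements independently and uniformly. Let $Y(Q)$ be the set of centers of the $(4b)^n$ congruent subcubes of $Q$. Say that every node $0$-serves every cube with its word. Say that $u$ $(N+1)$-serves $Q$ if, for each $y\in Y(Q)$, some child $u'$ $N$-serves a child $Q'$ with $y+\xi_{u'}\in\frac14Q'$. These events decrease with $N$ and depend only on displacements strictly below $u$.

Each event has probability at least $1/2$, by induction on $N$. Indeed, let $u$ and $Q$ have word $\omega$, let $h=h(Q)$, and fix $y\in Y(Q)$. For a child $u'$ with word $\omega h$, the $h$ events $y+\xi_{u'}\in\frac14Q'$ are disjoint, and each has probability $(8b)^{-n}$. They are independent of the displacements below $u'$. Hence $u'$ succeeds for $y$ with probability at least $\frac12h(8b)^{-n}$. The $Kb^n/h$ such children are independent, so the probability of failure for some $y$ is at most

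$$(4b)^n\exp(-K8^{-n}/2)\le1/2 .$$

Let "serves" mean "$N$-serves for all $N$," and fix an outcome in which the root serves the root cube. If $u$ serves $Q$ and $y\in Y(Q)$, one of the finitely many pairs $(u',Q')$ works for all $N$. Finally, every point of a cube $Q$ of level $k$ is within $\delta_{k+1}/8$ of $Y(Q)$ in the maximum norm. This enlarges $\frac14Q'$ to $\frac12Q'$. ∎

The tour must be fast enough that the disturbance cannot use up this margin. Write $l(u)$ for the level of $u$.

**Lemma 3.** *Suppose the non-root nodes are assigned times $\tau_u>0$ such that*

$$\sum_{u'\text{ strictly below }u}\tau_{u'}\le\delta_{l(u)}\quad\text{for every node }u,\tag{6}$$

$$\sum_u\tau_u\,(\delta_{l(u)}/\tau_u)^q<\infty .\tag{7}$$

*Then $\mathcal F$ has a $q$-trap. For $q=\infty$, the same holds with (7) replaced by $\sup_u\delta_{l(u)}/\tau_u<\infty$.*

*Proof.* Give each node $u$ a time interval $I_u$ whose length is twice the sum in (6). Divide $I_u$ among the children $u'$ in turn. Each receives an outbound interval of length $\tau_{u'}$, then $I_{u'}$, then a return interval of length $\tau_{u'}$. The outbound and return intervals of all nodes strictly below $u$ fill $I_u$ up to a null set.

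Set $\dot\gamma=\xi_{u'}/\tau_{u'}$ on the outbound interval and $\dot\gamma=-\xi_{u'}/\tau_{u'}$ on the return interval. Start $\gamma$ at the center of the root cube. Since $\|\xi_u\|\le\sqrt n\,b\,\delta_{l(u)}$, the hypothesis gives $\dot\gamma\in L^q$. Its integral over each $I_u$ vanishes. Thus the left endpoints $t_u$ of these intervals satisfy $\gamma(t_{u'})-\gamma(t_u)=\xi_{u'}$ whenever $u'$ is a child of $u$.

Let $x=\gamma+w$ with $\|w\|_*\le1/(8b)$. Then $x$ starts in the root cube. Suppose that a node $u$ of level $k$ serves $Q$ and that $x(t_u)\in Q$. Lemma 2 gives a child $u'$ serving $Q'$ with $x(t_u)+\xi_{u'}\in\frac12Q'$. By (6), $w$ changes by at most $\delta_{k+1}/4$ on $I_u$, so $x(t_{u'})\in Q'$.

This yields a bounded increasing sequence of times along which $\operatorname{dist}(x,\mathcal F)\to0$. At the limiting time, $x\in\mathcal F$. ∎

*Remark 1.* Absorbing a perturbation by an overlap at every scale follows [10]. Obtaining a recurrent covering property by random choice is in the spirit of [6]. Here the words allow the geometry to vary from cube to cube, and the times are adapted to each word.

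## V. Recoverability Analysis

The next lemma extracts a selection whose apparent area never falls too far below its earlier values. Grouping cubes by their branching numbers is a standard device (cf. [12]).

**Lemma 4.** *If $\dim_q\mathcal F>n-1$, there are $a,\epsilon>0$ such that, for every sufficiently large $b$, some selection satisfies*

$$A_l\ge a\,b^{\epsilon l}A_k^{\theta}\qquad(0\le k\le l)\tag{8}$$

*for each word in $\Omega$, where $l$ is the length of the word.*

*Proof.* Choose $\epsilon>0$ with $s=n-1+2q\epsilon<\dim_q\mathcal F$. Some unit dyadic cube $Q_0$ has $0<\mathcal W_s(\mathcal F\cap Q_0)\le1$. Let $a$ be half this value, and take $b$ with $b^\epsilon\ge4J$. Call $\omega\in H^l$ *bad* if (8) fails for some $k\le l$. The empty word is not bad.

Consider pairs $(Q,\omega)$, where $Q\subset Q_0$ is dyadic of side $\delta_l$ and $\omega\in H^l$. A pair is $0$-*viable* if $Q$ meets $\mathcal F$ and $\omega$ is not bad. It is $(N+1)$-*viable* if it is $0$-viable and, for some $h\in H$, at least $h$ of its $b^n$ subcubes $Q'$ make $(Q',\omega h)$ $N$-viable. These conditions strengthen with $N$. If the root pair satisfies all of them, finiteness of the choices at each cube gives the required selection.

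Suppose instead that the root pair is not $N$-viable. Label cubes meeting $\mathcal F$ from the top down, so that a labeled pair at level $l$ is not $(N-l)$-viable, and stop at each bad label. The labeling step is as follows. If the label $\omega$ of $Q$ is not bad, then $l<N$, and each set

$$S_h=\{Q':(Q',\omega h)\text{ is }(N-l-1)\text{-viable}\}$$

of subcubes has fewer than $h$ elements. In particular, $S_1$ is empty. Label each subcube $Q'$ meeting $\mathcal F$ by $\omega h$, where $h$ is the largest element of $H$ with $Q'\notin S_h$. At most $2h$ subcubes receive this label, because they belong to $S_{2h}$ unless $h=b^n$.

The process stops by level $N$, and the stopped cubes cover $\mathcal F\cap Q_0$. Let $\omega$ be a bad word of length $l$ for which (8) fails at $k$. The cubes labeled $\omega$ form an array of type

$$(2^kh_1\cdots h_k,\ \delta_k,\ 2^{l-k}h_{k+1}\cdots h_l,\ \delta_l).$$

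This array has $W_{n-1}\le2^lA_l/A_k^\theta<a2^lb^{\epsilon l}$, so (3) gives $W_s\le a(2b^{-\epsilon})^l$. Summing over words yields the contradiction

$$2a=\mathcal W_s(\mathcal F\cap Q_0)\le a\sum_{l\ge1}(2Jb^{-\epsilon})^l\le a .\qquad∎$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le q<\infty$.*

*(i) If $\dim_q\mathcal F>n-1$, then $\mathcal F$ is $L^q$-recoverable.*

*(ii) If $\dim_q\mathcal F<n-1$, then for every $x(0)\notin\mathcal F$ and every locally $L^q$ input, some disturbance keeps $x(t)\notin\mathcal F$ for all $t\ge0$.*

*Proof of (i).* Put $\Lambda=2JK$, and apply Lemma 4 with $b$ so large that $b^\epsilon>\Lambda$. For a node $u$ whose word has length $l$, let $A_l^*=\max_{k\le l}A_k$ and

$$\tau_u=\Lambda^{-l}\delta_lA_l/A_l^* .$$

By (5), the sum in (6) for a node of level $k$ is at most $\delta_k\sum_{l>k}(JK)^{l-k}\Lambda^{-l}\le\delta_k$. By (5) and (8), the nodes with a given word of length $l$ contribute

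$$K^l\Lambda^{(q-1)l}\left(\frac{(A_l^*)^\theta}{A_l}\right)^q\le a^{-q}K^l\Lambda^{(q-1)l}b^{-\epsilon ql}$$

to (7). There are at most $J^l$ such words, so the total is at most $a^{-q}\sum_l(\Lambda b^{-\epsilon})^{ql}<\infty$. Lemmas 3 and 1 apply. ∎

*Proof of (ii).* By Lemma 1, it suffices to exclude a trap. Fix an absolutely continuous $\gamma$ on $[0,1]$ with $g\triangleq1+\|\dot\gamma\|\in L^q$, and fix $\eta\in(0,1]$. A perturbation avoiding $\mathcal F$ is constructed one scale at a time by the method of conditional expectations [13].

*Step 1: The cover.* Choose $\epsilon>0$ with $n-1-q\epsilon>\dim_q\mathcal F$. Put $\lambda=18$, and take $b$ with $b^\epsilon\ge2^n\lambda$. Constants $C$ depend only on $n,q,b,\eta,\gamma$.

Subdividing the cubes of an array so that both side lengths become powers of $1/b$ multiplies its weight by at most $C$. Hence, by (3), for any $\zeta>0$ the region is covered by arrays $E_i$ of types $(M_i,\delta_{k_i},m_i,\delta_{l_i})$ with

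$$\sum_i(2^n\lambda)^{l_i}W_{n-1}(E_i)\le\zeta .\tag{9}$$

*Step 2: Perturbations and tests.* A *window* of level $j$ is an interval $[p\delta_j,(p+1)\delta_j)\subset[0,1)$ with $p$ an integer. Write $k(I)$ for the level of a window $I$.

Let $y$ be uniform in $B(0,\eta/2)$. For $j\ge0$, let $w_j$ be continuous and linear on each window of level $j$, with endpoint values uniform in $B(0,2^{-j-2}\eta\delta_j)$. All these variables are independent. Every outcome of $w=y+\sum_jw_j$ satisfies $\|w\|_*\le\eta$.

Put $\gamma_j=\gamma+y+w_0+\dots+w_{j-1}$. Let $\mathbb E_j$ denote integration over $w_j,w_{j+1},\dots$, with the other variables held fixed.

For each $i$, cut each window $I$ of level $k_i$ into at most $2\delta_{l_i}^{-1}\int_Ig$ intervals, each with $\int g\le\delta_{l_i}$. A *test* is a pair $(i,t)$, where $t$ is the left endpoint of one of these intervals. Let $X_{i,t}$ be the indicator of

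$$\operatorname{dist}(\gamma_{l_i+1}(t),E_i)\le2\delta_{l_i}.$$

On the closure of that interval, $\gamma+w$ stays within $2\delta_{l_i}$ of $\gamma_{l_i+1}(t)$. Therefore $\gamma+w$ avoids $\mathcal F$ if every $X_{i,t}$ vanishes.

*Step 3: One array.* Fix $i$, and omit it from $E,M,m,k,l$. Given all variables except $w_k$, the point $\gamma_{l+1}(t)$ lies in a fixed ball of radius $\delta_k$. Its density is at most $C2^{nk}\delta_k^{-n}$, because one of the two interpolation coefficients in $w_k(t)$ is at least $1/2$. The part of this ball within $2\delta_l$ of $E$ has volume at most $Cm\delta_l^n$. Thus

$$\mathbb E_kX_{i,t}\le C2^{nk}m(\delta_l/\delta_k)^n .$$

Moreover, $\mathbb E_kX_{i,t}=0$ unless $\gamma_k(t)$ is within $3\delta_k$ of $E$. Integration over $y$ shows that this has probability at most $CM\delta_k^n$.

For a window $I$ of level $k$, let $\psi_{i,I}=\sum_{t\in I}\mathbb E_kX_{i,t}$, summed over the tests of this array. The preceding bounds and the triangle inequality give

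$$(\mathbb E\psi_{i,I}^q)^{1/q}\le C2^{nk}W_{n-1}(E)\,\delta_k^{1/q}\cdot\frac1{\delta_k}\int_Ig .$$

By Jensen's inequality and $g\in L^q$,

$$\Big(\sum_{k(I)=k}\mathbb E\psi_{i,I}^q\Big)^{1/q}\le C2^{nk}W_{n-1}(E).\tag{10}$$

*Step 4: All arrays.* For a window $I$ of level $j$, define

$$\phi_I=\sum_{i:\,k_i=j}\lambda^{l_i+1-j}\psi_{i,I},$$

$$\Psi_I=\sum_{\substack{(i,t):\ t\in I\\ k_i<j\le l_i+1}}\lambda^{l_i+1-j}\,\mathbb E_jX_{i,t}+\sum_{I'\subseteq I}\lambda^{k(I')-j}\,\mathbb E_j\phi_{I'}^q .$$

The last sum runs over all windows contained in $I$, including $I$. At level zero, the first sum is empty. Minkowski's inequality, (10), and (9) then give

$$(\mathbb E\Psi_{[0,1)})^{1/q}\le C\sum_i\lambda^{l_i+1}2^{nk_i}W_{n-1}(E_i)\le C\zeta .$$

Take $\zeta$ small, and fix $y$ with $\Psi_{[0,1)}<1$.

Suppose $y,w_0,\dots,w_{j-1}$ have been fixed so that $\Psi_I<1$ for every window of level $j$. Then also $\phi_I<1$. Let $\Sigma_I$ be the sum of $\Psi_{I'}$ over the windows $I'\subset I$ of level $j+1$. Separating the tests with $k_i=j$ from the other terms gives

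$$\mathbb E_j\Sigma_I\le\lambda^{-1}(\phi_I+\Psi_I)<1/9 .$$

The quantity $\Sigma_I$ depends on $w_j$ only through its two endpoint values $(z,z')$ on $I$. Call $z$ *safe* for $I$ if $\Pr_{z'}\{\Sigma_I(z,z')\ge1\}\le1/3$. Two applications of Markov's inequality show that unsafe values have probability at most $1/3$.

Choose a safe value for the first window. Given a safe $z$, the values $z'$ that satisfy $\Sigma_I(z,z')<1$ and are safe for the next window, if there is one, have probability at least $1/3$. Proceeding from left to right fixes $w_j$ so that $\Psi_{I'}<1$ for all windows of level $j+1$.

This defines $w$ by induction. For a test $(i,t)$, let $I$ be the window of level $l_i+1$ containing $t$. Then $X_{i,t}\le\Psi_I<1$, so $X_{i,t}=0$. Hence $\gamma$ is not a trap. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $1\le q<\infty$ and $\dim_H\mathcal F>s_q$, then $\mathcal F$ is $L^q$-recoverable.*

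*(ii) If $\dim_H\mathcal F<n-1$, then $\mathcal F$ is not $L^q$-recoverable for any $q$.*

*(iii) For each $1\le q\le\infty$, some compact set of Hausdorff dimension exactly $s_q$ is not $L^q$-recoverable, where $s_\infty\triangleq n$.*

*Proof.* Claims (i) and (ii) follow from (4) and Theorem 1.

For (iii), first let $q<\infty$ and $0<\sigma<s_q$. Put $l_0=0$, $k_i=i(l_{i-1}+1)$, and $l_i=\lceil nk_i/\sigma\rceil$. Subdivide the unit cube dyadically. At generations $l_{i-1}<j\le k_i$, keep all $2^n$ children of each retained cube. At generations $k_i<j\le l_i$, keep one child of each. Let $\mathcal F_\sigma$ be the limit set, and let $N_j$ count the cubes of generation $j$.

The ratio $j^{-1}\log_2N_j$ is nondecreasing on blocks of the first kind and decreasing on blocks of the second. Also, $n(k_i-l_{i-1})\le\log_2N_{l_i}\le nk_i$. Its lower limit is therefore $\sigma$. The retained cubes give $\dim_H\mathcal F_\sigma\le\sigma$. The mass distribution principle [14], applied to the measure that divides mass equally among children, gives equality.

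Choose $s<n-1$ with $\Phi_q(s)>\sigma$. Generation $l_i$ is an array of type $(2^{nk_i},2^{-k_i},1,2^{-l_i})$, and

$$\log_2W_s\le k_i\,(n/q+\theta s-ns/\sigma)\to-\infty .$$

Thus $\dim_q\mathcal F_\sigma<n-1$, and $\mathcal F_\sigma$ has no $q$-trap.

Now take similar copies of these sets, with $\sigma\uparrow s_q$, that shrink to a point. Their union with that point is compact and has dimension $s_q$. No piece has a $q$-trap, so the union has none by Lemma 1. For $q=\infty$, take $\sigma\uparrow n$. Each piece has no $q'$-trap for some finite $q'$, and hence no $\infty$-trap. ∎

*Remark 2.* A flat $(n-1)$-dimensional disk has an $\infty$-trap, namely a normal segment through its center. So does every set containing such a disk. Consequently, both recoverable and unrecoverable regions occur at every Hausdorff dimension in $[n-1,s_q]$.

*Remark 3.* For positive dimensions, the upper bound in (4) reads

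$$\frac1{\dim_q\mathcal F}-\frac1n\le q\left(\frac1{\dim_H\mathcal F}-\frac1n\right).$$

For $n=2$, this has the form of Astala's dimension distortion inequality for $q$-quasiconformal maps [15]. No connection between the two is used or claimed.

## VI. Switching Trajectory Design

Recoverability can replace the cushion used in [1]. The design below uses the predictor from that paper and the reset that it mentions as an alternative to an observer.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $f$ be known, let $x(0)\in\mathcal F$, and let the desired trajectory $x_d(t)$ be bounded and Lipschitz. Suppose $\mathcal F$ is $L^q$-recoverable. For every $\bar e>0$ and $p\in(0,1)$, there is a controller with locally $L^q$ input and a bounded switching trajectory $\bar x_d$, reset once per cycle, such that $\|x-\bar x_d\|\le\bar e$ at all times and $\bar x_d=x_d$ for at least a fraction $p$ of each cycle.*

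*Conversely, if $\mathcal F$ is not $L^q$-recoverable and $f=0$, then no controller that plans locally $L^q$ inputs keeps the state bounded for all disturbances once it has left $\mathcal F$.*

*Proof.* Put $\Delta=c^{-1}\ln(1+c\bar e/\bar d)$ and $T=(1-p)\Delta/2$. A cycle begins at a time $t_i$ with $x(t_i)\in\mathcal F$. Set $\bar x_d(t_i)=x(t_i)$, and propagate $\dot{\bar x}_d=f(\bar x_d,t)+v$. For any input, Gronwall's inequality gives $\|x-\bar x_d\|\le\bar e$ up to time $t_i+\Delta$.

Steer $\bar x_d$ linearly to $x_d(t_i+T)$, and then along $x_d$ until $t_i+\Delta-T$. Next apply the input of Lemma 1, with horizon $T$, for a fixed ball containing the $\bar e$-neighborhood of the path. End the cycle at the first contact in this phase. Each cycle lasts between $\Delta-T$ and $\Delta$, of which $p\Delta$ is spent on the path. The re-entry phase always uses the same input and ball, so all trajectories are bounded.

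For the converse, consider the input planned in the absence of further measurements. Apply Lemma 1 to the plants with constant drifts $\pm d_0$, where $\|d_0\|=\bar d/2$, and with disturbance bound $\bar d/4$. This gives two solutions of the original plant that never meet $\mathcal F$. They receive the same input and separate at a rate of at least $\bar d/2$, so one is unbounded. ∎

### A. Design example

A nonempty compact set $E$ is *Ahlfors $s$-regular* if it supports a measure $\mu$ with $C^{-1}r^s\le\mu(B(z,r))\le Cr^s$ for all $z\in E$ and $0<r\le1$. Such sets have no sparse ranges of scales, so the tour can run at bounded speed.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathcal F$ contains an Ahlfors $s$-regular set with $s>n-1$, then $\mathcal F$ is $L^\infty$-recoverable.*

*(ii) There is a compact $L^\infty$-recoverable region of positive volume for which no piecewise continuous input guarantees re-entry from any $x(0)\notin\mathcal F$.*

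*Proof.* Suppose a selection has constant branching $h\ge2Kb^{n-1}$. Each node of its search tree then has at most $b/2$ children. The times $\tau_u=\delta_{l(u)}$ satisfy (6), and Lemma 3 gives an $\infty$-trap.

For (i), consider a cube of side $\delta_k$ centered at $z\in E$, with $b\ge\sqrt n$. By regularity, a maximal $\sqrt n\,\delta_{k+1}$-separated subset of $E\cap B(z,\delta_k/4)$ has at least $C^{-2}(b/(4\sqrt n))^s$ points. The cubes of side $\delta_{k+1}$ centered at these points lie in the parent and have disjoint interiors. Rounding this lower bound down to a power of two gives a selection with constant branching. Since $s>n-1$, the branching exceeds $2Kb^{n-1}$ for large $b$.

For (ii), enumerate the lines through two rational points as $\ell_1,\ell_2,\dots$. A line meets at most $3^{n-1}b$ of the $b^n$ subcubes of a cube. For large $b$, start from the unit cube and keep, in every cube of level $k-1$, exactly $b^n/2\ge2Kb^{n-1}$ subcubes that miss $\ell_k$. The limit set is $L^\infty$-recoverable and misses every $\ell_k$. Form $\mathcal F$ by adding a compact set of positive volume that also misses this null union of lines.

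For a piecewise continuous input, the undisturbed solution $x^*$ is piecewise $C^1$. Interpolate it on a sufficiently fine, locally finite partition that includes the jump times. Move every vertex after $x(0)$ to a sufficiently close rational point. This gives a polygonal curve within $\bar d/(1+c)$ of $x^*$ in $\|\cdot\|_*$, whose first segment is too short to reach $\mathcal F$. Its other segments lie on the lines $\ell_k$. By (2), it is an admissible solution that never meets $\mathcal F$. ∎

For example, the product of two middle-thirds Cantor sets is Ahlfors regular of dimension $\ln4/\ln3\approx1.26$. It therefore supports planar path following with bounded inputs. By contrast, the planar set $\mathcal F_{1.3}$ from Theorem 2 has larger dimension, yet no finite-energy input guarantees a return to it.

### B. Small sensing range

The preceding results also govern smooth inputs and ordinary sensors. Suppose feedback is available within distance $\rho$ of a nonempty closed set $\mathcal F$. Fix $T>0$ and a ball $\mathcal B\not\subset\mathcal F$. Let $U_q(\rho)$ be the infimum of the $L^q$ norms of smooth re-entry inputs for this neighborhood.

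**Corollary 2.** *Under Assumption 1 and for $1<q\le\infty$, the effort $U_q(\rho)$ remains bounded as $\rho\to0$ if and only if $\mathcal F$ is $L^q$-recoverable.*

*Proof.* By Gronwall's inequality, solutions with the same initial state and disturbance, and with inputs $v$ and $v'$, differ by at most $e^{cT}\sup_t\|\int_0^t(v-v')\|$. Hence a sufficiently fine mollification of a re-entry input for $\mathcal F$ works for the $\rho$-neighborhood. Mollification does not increase the norm.

Conversely, take re-entry inputs of bounded norm for a sequence $\rho\to0$. A subsequence converges weak-$*$ in $L^q$, and its integrals converge uniformly. Since $\mathcal F$ is closed, the limit is a re-entry input for $\mathcal F$ and $\mathcal B$. Lemma 1 completes the proof. ∎

## VII. Conclusion

For a fully actuated plant with Lipschitz drift and a bounded disturbance, guaranteed re-entry depends only on the feedback region and the class of inputs. For $L^q$ inputs with $q<\infty$, it is possible when $\dim_q\mathcal F>n-1$ and impossible when $\dim_q\mathcal F<n-1$. The best sufficient condition in terms of Hausdorff dimension is $\dim_H\mathcal F>s_q$.

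Theorem 1 does not decide the critical case $\dim_q\mathcal F=n-1$, and a corresponding dimension criterion for bounded inputs remains open. The inputs are obtained by an existence argument, and their norms have not been optimized. Underactuated plants and sensors that need a positive acquisition time are not covered.

## Appendix

This appendix proves (4). A dyadic cube of side $r\le1$ is an array of type $(1,1,1,r)$ and has weight $r^s$. Hence $\dim_q\mathcal F\le\dim_H\mathcal F$.

The upper bound is immediate if $\dim_q\mathcal F=n$. Otherwise, let $\dim_q\mathcal F<s\le n$ and put $\kappa=n/(\theta s+n/q)$. Then $1\le\kappa\le q$ and $n(1-\kappa/q)=\kappa\theta s$.

Fix a unit dyadic cube $Q_0$, and cover $\mathcal F\cap Q_0$ by arrays of arbitrarily small total weight $W_s$. After discarding large cubes that miss $Q_0$, one may assume $M\le(3/\delta)^n$ in each array. Therefore

$$Mm\,r^{\kappa s}\le3^n\delta^{-n(1-\kappa/q)}M^{\kappa/q}m^\kappa r^{\kappa s}=3^nW_s^\kappa .$$

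Since $\kappa\ge1$, the small cubes form covers with arbitrarily small $\sum r^{\kappa s}$. Thus $\dim_H(\mathcal F\cap Q_0)\le\kappa s=\Phi_q(s)$. Taking the union over $Q_0$ and letting $s\downarrow\dim_q\mathcal F$ gives (4).
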